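# Stamped Coordinate Updates: Delay-Free Step Sizes and Optimal Decentralized Rates under Independent Random Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ARock framework finds a fixed point of a nonexpansive operator by asynchronous coordinate updates, with a step size that shrinks as the delays grow. We study a variant in which each coordinate is relaxed against its owner's current value and is read from one buffer, which rejects values that arrive out of order. Activations and transit times are assumed i.i.d. across iterations. Transit times may have different laws on different links, infinite mean, and a positive probability of being infinite. We prove almost sure weak convergence for every nonexpansive operator with a fixed point and all step sizes in $(0,1)$.

We then analyze ARock's decentralized ADMM, with exact proximal steps, for smooth strongly convex objectives with condition number $\kappa$. With tuned parameters, it needs $O(\sqrt{\kappa\chi}\log(1/\varepsilon))$ mean buffer refresh times on any graph with Laplacian condition number $\chi$. On a tree, parameters that do not depend on the delays give the convergence exponent $1/(6\Delta\sqrt\kappa)$, where $\Delta$ is the largest mean round-trip time. Relaying extends this exponent to every network. On no network can a span-based method improve it, in the worst case, by more than an absolute factor.

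## 1 Introduction

When a computation is spread over many agents, some messages arrive late and some never arrive. An asynchronous algorithm proceeds with whatever it has received. Its convergence theory usually pays for this freedom with a small step size.

Let $\mathcal H=\mathcal H_1\times\cdots\times\mathcal H_m$ be a product of separable real Hilbert spaces, and let $T:\mathcal H\to\mathcal H$ be nonexpansive. With $S=I-T$, the problem is to

$$\text{find } x^*\in\mathcal H\quad\text{such that}\quad Sx^*=0. \tag{1}$$

The ARock algorithm of Peng, Xu, Yan, and Yin [21] subtracts $\eta(S\hat x)_j$ from a random coordinate $x_j$, where $\hat x$ is an outdated copy of $x$. For uniform sampling and delays at most $\tau$, they prove almost sure convergence when $\eta<1/(1+2\tau/\sqrt m)$. They also derive a decentralized ADMM that needs only one-sided messages. They suggest that light-tailed delays are admissible, and they report that $\eta=0.9$ worked in their tests despite unbalanced loads.

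This leaves two questions. Must the step size depend on the delays at all? And can a method that never waits be as fast as the best method on the same network? We answer both for independent random delays.

In our scheme, coordinate $j$ has a *private value* $x_j$, kept by its owner, and one *buffer* $\hat x_j$, from which it is read. At iteration $k$, a random set $I_k$ of coordinates is updated by

$$x_j^{k+1}=x_j^k+\eta_j\big((T\hat x^k)_j-x_j^k\big),\qquad j\in I_k, \tag{2}$$

and the other private values stay unchanged.

> **Algorithm 1: stamped coordinate updates**
>
> **Input:** $x^0\in\mathcal H$ and step sizes $\eta_j\in(0,1]$. Buffer $j$ holds $x_j^0$ with stamp $0$.
>
> **At iteration $k=0,1,\dots$,** for each $j\in I_k$, apply (2) and send $x_j^{k+1}$ to buffer $j$ with stamp $k+1$.
>
> **When a value arrives,** the buffer keeps it only if its stamp exceeds the stored stamp.

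Stamps are compared only within a coordinate, so a local counter suffices. If $s_j(k)$ is the stamp in buffer $j$ at iteration $k$, then $\hat x_j^k=x_j^{s_j(k)}$. The vector $\hat x^k$ is an inconsistent read in the sense of [21]: it need not equal any past iterate.

The following theorem summarizes Theorems 2, 3, and 5. The delay model is defined in Subsection 1.1.

**Theorem 1 (Convergence and rates).**

1. *Under Assumption 1, if $T$ is nonexpansive and has a fixed point, then for all $\eta_j\in(0,1)$ Algorithm 1 converges weakly to a fixed point with probability one.*
2. *Under Assumption 2, for smooth strongly convex objectives, the decentralized ADMM with tuned parameters reduces its mean squared error by a factor $\varepsilon$ in $O(\bar a\sqrt{\kappa\chi}\log(2/\varepsilon))$ iterations. Here $\bar a$ is a known bound on the mean refresh times of the buffers.*
3. *Under Assumption 2, when all local condition numbers are at most $\kappa\ge2$, the best worst-case convergence exponent of span-based methods on a given network lies between $1/(6\Delta\sqrt\kappa)$ and $14/(\Delta\sqrt\kappa)$. The ADMM attains the first value without knowing the delay laws, directly on trees and by relaying on other networks.*

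### 1.1 On the delay model

Because of the stamps, old messages in transit cannot affect when a buffer first holds a value computed after a given iteration. Our analysis rests on this property.

**Assumption 1.** There are i.i.d. random elements $\omega_0,\omega_1,\dots$ such that $I_k$ is a fixed function of $\omega_k$. For each $j$ and $n\ge1$, the indicator of the event $\{s_j(l+n)>l\}$ is a function of $(\omega_l,\dots,\omega_{l+n-1})$, the same function for all $l\ge0$. For each $j$, this event has positive probability for some $n$.

Define

$$p_j=\mathbb P(j\in I_0),\qquad N_j=\min\{n:s_j(n)>0\},\qquad a_j=\mathbb EN_j .$$

We call $a_j$ the *mean refresh time*. Lemma 1 shows that it is always finite.

The main example is a connected undirected network with at least two agents. At instants $t_0<t_1<\cdots$, a set $U_k$ of agents wakes up, and each of them sends a message to every neighbor. A message sent at $t_l$ with transit time $\delta\in[0,\infty]$ is available at the iterations $k>l$ with $t_k\ge t_l+\delta$. Local computations finish before the next instant.

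**Assumption 2.** The triples $\omega_k$, consisting of $U_k$, the transit times of the messages sent at $t_k$, and $t_{k+1}-t_k$, are i.i.d. For every ordered pair of neighbors $u,v$, with positive probability $u\in U_0$ and its message to $v$ has finite transit time.

If each coordinate travels over one link, Assumption 2 implies Assumption 1. Indeed, $s_j(l+n)>l$ holds exactly when a message sent on that link at one of the iterations $l,\dots,l+n-1$ is available at iteration $l+n$.

The model differs from that of [21], which allows arbitrary bounded delays independent of the current index. Some restriction on the delays is necessary for Theorem 1. Let $T$ be the rotation of $\mathbb R^2$ by $\pi/3$. If buffer 2 is frozen and buffer 1 is current, then $x_1\to-\sqrt3\,\hat x_2$. With the roles exchanged, $x_2\to\sqrt3\,\hat x_1$. Alternating long enough phases causes divergence for any fixed step sizes.

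The use of $x_j^k$ in (2) also matters. For $m=1$, $T=0$, and constant delay $\tau$, ARock's update is $x^{k+1}=x^k-\eta x^{k-\tau}$, which is unstable once $\eta\tau$ is large.

### 1.2 Special cases

With no delays, Algorithm 1 is the random coordinate iteration of [9, 17], and $a_j=1/p_j$.

Assumption 2 covers slotted time, $t_k=k$. It also covers independent Poisson clocks with rates $\nu_u$. In that case let $\nu=\sum_u\nu_u$, and let $G$ be the distribution function of the transit time from $u$ to $v$. No message has crossed this link by time $t$ with probability $\exp(-\nu_u\int_0^tG)$. By optional stopping, the mean refresh time in units of time is

$$\frac{a_{uv}}{\nu}=\int_0^\infty\exp\Big(-\nu_u\int_0^tG(s)\,ds\Big)dt\ \le\ \inf_{t\ge0}\Big(t+\frac1{\nu_uG(t)}\Big). \tag{3}$$

This is at most the median transit time plus $2/\nu_u$, whatever the tail. It is the link's mean *age of information* [18].

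### 1.3 Related work

**General fixed-point problems.** Classical delay-free results require contraction in a weighted maximum norm or a related structure [7, 8]. For nonexpansive operators, Hannah and Yin [15] extended ARock to unbounded delays, with step sizes that depend on the delay law or on the measured delay. Feyzmahdavian and Johansson [13] sharpened the dependence on the delay bound for pseudo-contractions.

The closest delay-free method is DEGAS [28], which also overwrites coordinates. It allows very general delay sequences, independent of the chosen coordinates, but it requires consistent reads from a master. For averaged operators, its guarantees concern the smallest expected residual.

**Decentralized optimization.** The asynchronous ADMMs of [17, 26] have no delays. Bastianello et al. [5] allow random activations and packet losses, without messages in transit. The exact methods of [24, 27] allow bounded delays and use delay-dependent or diminishing step sizes. The methods of [29] have delay-free parameters, but their limits are only approximate minimizers.

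**Optimal rates.** Scaman et al. [22] showed that $\sqrt{\kappa\chi}\log(1/\varepsilon)$ is the optimal order of the number of synchronous gossip rounds. França and Bento [14] found a square-root speedup for synchronous ADMM on a quadratic consensus problem. Even et al. [11] obtained acceleration with Poisson clocks and instantaneous exchanges. Even, Hendrikx, and Massoulié [12] treated bounded link delays without acceleration. Tyurin and Richtárik [25] studied stochastic gradients with fixed communication times. We know of no earlier accelerated rate for a decentralized method that keeps updating with delayed messages.

**Borrowed ideas.** Rejecting out-of-order writes is Thomas's rule for replicated databases [23]. That wave variables tolerate *constant* delays is a principle of passivity theory [1], and it has been used in optimization [3, 16]. Our Lyapunov function is a random counterpart of the energy stored in a delay line. The rate proofs adapt the multiplier method for wave equations [19] and the cross term used in hypocoercivity [10]. The lower bound uses Nesterov's quadratic [20], split between two agents as in [2, 22].

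### 1.4 Contributions

- We find an exact balance law for stamped buffers. It gives almost sure convergence over the whole serial range of step sizes, with no bound or moment condition on the transit times.
- We prove that ARock's decentralized ADMM, with stamps and tuned parameters, has the accelerated rate on every graph. One mean refresh time takes the place of one synchronous round.
- For each network satisfying Assumption 2, we determine the optimal exponent of span-based methods up to an absolute factor. An asynchronous method attains it.

### 1.5 Notation and background

The starting point is deterministic. Let $\mathcal F_k=\sigma(\omega_0,\dots,\omega_{k-1})$. The vectors $x^k$ and $\hat x^k$ are $\mathcal F_k$-measurable and take finitely many values. We write

$$r^k=T\hat x^k-x^k,\qquad b_j=\frac{1-\eta_j}{\eta_jp_j},\qquad \theta_j=a_j+b_j,\qquad \|x\|_\theta^2=\sum_j\theta_j\|x_j\|^2 .$$

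The letter $C$ denotes an absolute constant that may change between occurrences.

Suppose $f$ is $\mu$-strongly convex and $L$-smooth. If $y$ is the difference of two points and $g$ is the difference of their gradients, then [20, Section 2.1]

$$\langle g,y\rangle\ge\max\Big\{\mu\|y\|^2,\ \frac{\|g\|^2}{L},\ \frac{\mu L\|y\|^2+\|g\|^2}{\mu+L}\Big\}. \tag{4}$$

## 2 Applications

### 2.1 Async-parallel ADMM for decentralized optimization

Each agent $u$ holds a closed proper convex function $f_u$ on a separable Hilbert space $\mathcal Y$. The agents minimize $\sum_uf_u(y)$ on a connected graph with edge penalties $\gamma_{uv}=\gamma_{vu}>0$.

There is one coordinate $z_{uv}\in\mathcal Y$ for each ordered pair of neighbors. Agent $u$ owns it, and its buffer is at $v$. With sums over the neighbors of $u$, define

$$y_u(z)=\operatorname*{arg\,min}_y\ f_u(y)+\sum_v\frac{\gamma_{uv}}2\|y-z_{vu}\|^2,\qquad (Tz)_{uv}=2y_u(z)-z_{vu}. \tag{5}$$

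Algorithm 1 then reads as follows.

> **Algorithm 2: stamped decentralized ADMM**
>
> **When agent $u$ wakes up,** it computes $y_u(\hat z)$ from its own buffers. For each neighbor $v$, it sets
> $$z_{uv}\leftarrow z_{uv}+\eta_{uv}\big(2y_u(\hat z)-\hat z_{vu}-z_{uv}\big)$$
> and sends $z_{uv}$ to $v$ with a new stamp.

With equal penalties and step sizes, this is Algorithm 5 of [21] with stamps added. The variables there are $-\gamma z_{uv}$, and the step size there is $2\eta_{uv}$. We write $y_u^k=y_u(\hat z^k)$.

The optimality condition in (5) is

$$g_u:=\sum_v\gamma_{uv}(z_{vu}-y_u)\in\partial f_u(y_u).$$

Take two inputs, and let $z,Tz,y_u,g_u$ denote the differences of the corresponding quantities. Expanding the squares gives

$$\sum_v\gamma_{uv}\big(\|z_{vu}\|^2-\|(Tz)_{uv}\|^2\big)=4\langle g_u,y_u\rangle\ge0. \tag{6}$$

Thus $T$ is nonexpansive for the norm $\|z\|_\gamma^2=\sum_{uv}\gamma_{uv}\|z_{uv}\|^2$. Since $y_u$ is the midpoint of $z_{vu}$ and $(Tz)_{uv}$, the differences also satisfy

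$$\sum_u\Gamma_u\|y_u\|^2\le\|z\|_\gamma^2,\qquad \Gamma_u:=\sum_v\gamma_{uv}. \tag{7}$$

At a fixed point, $2y_u=z_{uv}+z_{vu}=2y_v$ on every edge and $\sum_ug_u=0$. The common value of the $y_u$ is therefore a minimizer.

Conversely, suppose that subgradients $g_u^*\in\partial f_u(y^*)$ sum to zero. By connectivity there is a flow $\varphi_{vu}=-\varphi_{uv}$ with $\sum_v\varphi_{vu}=g_u^*$. Then $z_{vu}=y^*+\varphi_{vu}/\gamma_{uv}$ is a fixed point. Theorem 5 below and (7) now give the following result.

**Corollary 1.** *Let Assumption 2 hold, let $\mathcal Y$ be finite-dimensional, and suppose that $0\in\sum_u\partial f_u(y)$ for some $y$. For all penalties and all $\eta_{uv}\in(0,1)$, the sequences $(y_u^k)$ converge almost surely to a common minimizer.*

### 2.2 Acceleration on an arbitrary graph

Let $d$ be the maximum degree, and let $\lambda_2$ be the smallest positive eigenvalue of the graph Laplacian. The number $\chi=2d/\lambda_2\ge1$ is within a factor of two of the Laplacian's condition number. Distances in the next theorem use the unweighted norm.

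**Theorem 2 (Accelerated rate).** *Let Assumption 2 hold. Let every $f_u$ be $\mu$-strongly convex and $L$-smooth, and put $\kappa=L/\mu$. Given $\bar a\ge\max_{uv}a_{uv}$, choose*

$$\gamma_{uv}=\gamma:=\sqrt{\frac{2\mu L}{d\lambda_2}},\qquad \eta_{uv}=\frac1{2p_{uv}\bar a}.$$

*There is an absolute constant $c_0>0$ such that, with $\rho=c_0/(\bar a\sqrt{\kappa\chi})$,*

$$\mathbb E\operatorname{dist}^2(z^k,\operatorname{Fix}T)\le6e^{-\rho k}\operatorname{dist}^2(z^0,\operatorname{Fix}T).$$

*Moreover, $\mathbb E\sum_u\|y_u^k-y^*\|^2$ is at most $\bar a$ times the right-hand side, where $y^*$ is the minimizer.*

The proof is in Subsection 3.3. As an example, take a ring of $n$ agents with unit-rate Poisson clocks and median transit times at most one. By (3), the error decays on a time scale $O(n\sqrt\kappa)$, even if half of all messages are lost.

### 2.3 The optimal rate of a given network

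A *chain* is a sequence of messages, each sent by the recipient of the previous one at an iteration when the previous one is available. Let $N_{uv}^*$ be the first iteration at which a chain started by $u$ is available at $v$. Define the largest mean round-trip time

$$\Delta=\max_{u\ne v}\big(\mathbb EN_{uv}^*+\mathbb EN_{vu}^*\big).$$

On a tree, $\mathbb EN_{uv}^*$ is the sum of the mean refresh times along the path from $u$ to $v$. This follows because the sequence $(\omega_k)$ starts afresh at each successive arrival.

Any network can also simulate a star centered at one of its agents, by *relaying*. Every agent stores the highest-stamped value that it has seen of each coordinate of the star, and it includes these values in all its messages. The messages then contain two vectors per leaf.

Under relaying, $s_{uv}(l+n)>l$ holds exactly when a chain started by $u$ at iteration $l$ or later is available at $v$ by iteration $l+n$. Hence Assumption 1 holds for the star, with $a_{uv}=\mathbb EN_{uv}^*$.

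We call a method *span-based* if each agent starts with the zero vector and obtains new vectors only in the following ways:

- by forming linear combinations of vectors that it holds;
- by applying $\nabla f_u$, $\nabla f_u^*$, or a proximal map of $f_u$ to such a vector;
- by receiving messages of the network.

The amount of local work and the size of messages are unrestricted. Algorithm 2 with $z^0=0$ is span-based.

**Theorem 3 (Optimal rate).** *Let Assumption 2 hold.*

*(a) Let $f_u$ be $\mu_u$-strongly convex and $L_u$-smooth, with $L_u/\mu_u\le\kappa$. Run Algorithm 2 on a rooted tree, which is either the network itself or a relayed star rooted at its center. Choose any $\eta_{uv}\in[\frac12,1]$. Let the penalty of each edge be the sum of $\sqrt{\mu_wL_w}$ over the agents $w$ below that edge. Then, for a fixed point $z^*$,*

$$\mathbb E\sum_u\Gamma_u\|y_u^k-y^*\|^2\le9\Delta\Big(1-\frac1{6\Delta\sqrt\kappa}\Big)^k\|z^0-z^*\|_\gamma^2 .$$

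*(b) For every network and every $\kappa\ge2$, there are strongly convex quadratics $f_u$ on $\ell^2$, with $L_u/\mu_u\le\kappa$ and $y^*\neq0$, with the following property. If $y^k$ is any vector held by an agent at iteration $k$ of a span-based method, then*

$$\mathbb E\|y^k-y^*\|^2\ge\exp\Big(-\frac{14}{\sqrt\kappa}\Big(\frac k\Delta+1\Big)\Big)\|y^*\|^2 .$$

Part (b) is proved in Section 4. For part (a), we construct weights under which each coordinate loses a fraction of its energy proportional to its own $\theta_{uv}$.

Give each edge the length $\ell_{uv}=\max\{\theta_{uv},\theta_{vu}\}$, and let $h_u$ be the distance from the root to $u$. Since $\eta_{uv}\ge\frac12$, Lemma 1 gives $b_{uv}\le1/p_{uv}\le a_{uv}$. Hence $\theta_{uv}\le2a_{uv}$, and all $h_u$ and $\ell_{uv}$ are at most $2\Delta$.

**Proposition 1.** *In the setting of Theorem 3(a), put $\rho=1/(6\Delta\sqrt\kappa)$. There are weights $w_{uv}\in[\frac12\gamma_{uv},\frac32\gamma_{uv}]$ such that, for all $z$,*

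$$\sum_{uv}w_{uv}\|(Tz)_{uv}-z^*_{uv}\|^2\le\sum_{uv}(1-\rho\theta_{uv})w_{uv}\|z_{uv}-z_{uv}^*\|^2 .$$

*Proof.* All vectors below are differences from their values at $z^*$. Put $\epsilon=1/(4\Delta\sqrt\kappa)$ and

$$w_{uv}=\gamma_{uv}(1\pm\epsilon h_u),\qquad w'_{uv}=\gamma_{uv}(1\pm\epsilon h_v).$$

In both formulas the sign is plus if $v$ is the parent of $u$, and minus otherwise. The weights lie in the stated interval. For either direction of an edge,

$$w'_{uv}=w_{uv}-\epsilon\gamma_{uv}\ell_{uv}\le\big(1-\tfrac23\epsilon\theta_{uv}\big)w_{uv}=(1-\rho\theta_{uv})w_{uv}.$$

It therefore suffices to prove, for each $u$, that

$$\Xi_u:=\sum_v\big(w'_{vu}\|z_{vu}\|^2-w_{uv}\|(Tz)_{uv}\|^2\big)\ge0.$$

At the root, $h_u=0$ and this is (6). Now let $u$ have parent $v_0$. For each neighbor $v$, put $\varphi_v=\gamma_{uv}(z_{vu}-y_u)$ and

$$\Phi_v=\frac{\gamma_{uv}}2\big(\|z_{vu}\|^2+\|(Tz)_{uv}\|^2\big)=\gamma_{uv}\|y_u\|^2+\frac{\|\varphi_v\|^2}{\gamma_{uv}}.$$

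By (6),

$$\Xi_u=4\langle g_u,y_u\rangle-2\epsilon h_u\Big(\Phi_{v_0}-\sum_{v\ne v_0}\Phi_v\Big).$$

With $\sigma=\sqrt{\mu_uL_u}$, we have $\gamma_{uv_0}=\sigma+\sum_{v\ne v_0}\gamma_{uv}$ and $\varphi_{v_0}=g_u-\sum_{v\ne v_0}\varphi_v$. The Cauchy–Schwarz inequality gives

$$\frac{\|\varphi_{v_0}\|^2}{\gamma_{uv_0}}\le\frac{\|g_u\|^2}{\sigma}+\sum_{v\ne v_0}\frac{\|\varphi_v\|^2}{\gamma_{uv}}.$$

Together with (4), this yields

$$\Phi_{v_0}-\sum_{v\ne v_0}\Phi_v\le\sigma\|y_u\|^2+\frac{\|g_u\|^2}{\sigma}\le2\sqrt\kappa\,\langle g_u,y_u\rangle .$$

Since $\epsilon h_u\sqrt\kappa\le\frac12$, we obtain $\Xi_u\ge0$. ∎

Theorem 3(a) follows from Proposition 1, Theorem 6 below, and (7), using $\theta_{uv}\le2\Delta$ and $1-\rho\theta_{uv}\ge\frac23$.

## 3 Convergence

Assumption 1 holds throughout this section. We omit the index $j$ in arguments about a single coordinate.

### 3.1 Almost sure convergence

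Put $F_j(n)=\mathbb P(N_j>n)$. Since $s_j$ is nondecreasing, Assumption 1 gives

$$\mathbb P\big(s_j(l+n)\le l\mid\mathcal F_l\big)=F_j(n),\qquad l,n\ge0. \tag{8}$$

The first lemma shows that refresh times have light tails even when transit times do not. It is the standard argument for "new better than used" laws [4].

**Lemma 1.** *We have $1/p_j\le a_j<\infty$ and $F_j(n)\le2e^{-n/(3a_j)}$. If $0<\rho a_j<1$, then $\mathbb E(1-\rho)^{-N_j}\le1/(1-\rho a_j)$.*

*Proof.* If $s(n+n')=0$, then $s(n)=0$ and $s(n+n')\le n$. By (8), $F(n+n')\le F(n)F(n')$. Since $F(n)<1$ for some $n$, the mean $a=\sum_{n\ge0}F(n)$ is finite. A refresh requires an earlier update, so $a\ge1/p$.

Markov's inequality gives $F(\lfloor2a\rfloor)\le\frac12$. Hence $F(n)\le2\cdot2^{-n/(2a)}\le2e^{-n/(3a)}$.

Finally, the sums $G_n=\sum_{i\ge n}F(i)$ satisfy $G_n\le aF(n)=a(G_n-G_{n+1})$. Thus $G_n\le a(1-1/a)^n$, with equality for the geometric law on $\{1,2,\dots\}$ of mean $a$. For $\beta=1/(1-\rho)$,

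$$\mathbb E\beta^N=1+(\beta-1)\Big(G_0+\sum_{n\ge1}(\beta^n-\beta^{n-1})G_n\Big).$$

This is at most its value for that geometric law, which is $1/(1-\rho a)$. ∎

As in [21], we use the full update $\bar x_j^{k+1}=x_j^k+\eta_jr_j^k$, which is $\mathcal F_k$-measurable. For $n>k$, the event $\{s_j(n)=k+1\}$ is the difference of $\{s_j(n)\le k+1\}$ and $\{s_j(n)\le k\}$. It is therefore independent of $\mathcal F_k$ and has probability $\mathbb P(N_j=n-k)$. On this event $j\in I_k$, so $\hat x_j^n=\bar x_j^{k+1}$. Hence, for any function $\phi$ on $\mathcal H_j$,

$$\mathbb E\big[\phi(\hat x_j^n)\mathbf 1\{s_j(n)=k+1\}\mid\mathcal F_k\big]=\mathbb P(N_j=n-k)\,\phi(\bar x_j^{k+1}). \tag{9}$$

We now weight each past value by the expected number of remaining iterations during which it will occupy the buffer:

$$\pi_j^k(\phi)=b_j\phi(x_j^k)+\sum_{n\ge k}\mathbb E\big[\phi(\hat x_j^n)\mathbf 1\{s_j(n)\le k\}\mid\mathcal F_k\big]. \tag{10}$$

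This defines a random positive measure $\pi_j^k$ supported on $x_j^0,\dots,x_j^k$. It gives mass at least $b_j$ to $x_j^k$ and at least $1$ to $\hat x_j^k$.

**Lemma 2 (Balance law).** *The total mass of $\pi_j^k$ is the constant $\theta_j$, and*

$$\mathbb E\big[\pi_j^{k+1}(\phi)\mid\mathcal F_k\big]-\pi_j^k(\phi)=\frac1{\eta_j}\phi(\bar x_j^{k+1})-\frac{1-\eta_j}{\eta_j}\phi(x_j^k)-\phi(\hat x_j^k).$$

*Proof.* By (8), the mass is $b+\sum_{n\ge0}F(n)=\theta$.

When $k$ increases by one, the first term of (10) changes in conditional mean by $bp\,(\phi(\bar x^{k+1})-\phi(x^k))$. The sum loses its term $n=k$, which equals $\phi(\hat x^k)$. It gains the terms (9) for $n>k$, whose total is $\phi(\bar x^{k+1})$. The formula follows from $bp=(1-\eta)/\eta$. ∎

For $x\in\mathcal H$, define

$$V_k(x)=\sum_j\pi_j^k\big(\|\cdot-x_j\|^2\big).$$

In particular, $V_0(x)=\|x^0-x\|_\theta^2$.

**Theorem 4 (Fundamental identity).** *For every $x\in\mathcal H$,*

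$$\mathbb E[V_{k+1}(x)\mid\mathcal F_k]=V_k(x)-\big(\|\hat x^k-x\|^2-\|T\hat x^k-x\|^2\big)-\sum_j(1-\eta_j)\|r_j^k\|^2. \tag{11}$$

*Proof.* For $\phi=\|\cdot-x_j\|^2$, we have

$$\phi(\bar x_j^{k+1})=(1-\eta_j)\phi(x_j^k)+\eta_j\phi\big((T\hat x^k)_j\big)-\eta_j(1-\eta_j)\|r_j^k\|^2 .$$

Substitute this into Lemma 2 and sum over $j$. ∎

**Remark 1.** If $x$ is a fixed point, both subtracted terms in (11) are nonnegative. The delays enter only through $V_k$ and produce no error term. This is why the step sizes need no further restriction.

It remains to show that $\pi_j^k$ concentrates near $x_j^k$. Define its spread by $\Sigma_j^k=\pi_j^k(\|\cdot-x_j^k\|^2)$, and put $\Sigma^k=\sum_j\Sigma_j^k=V_k(x^k)$.

For later use we allow weights. Fix $\bar a\ge\max_ja_j$ and a bounded sequence $(\beta_k)$ with

$$\beta_0=1,\qquad 1\le\beta_{k+1}/\beta_k\le e^{1/(12\bar a)} .$$

For a sequence $X=(X_k)$ of nonnegative random variables, write $[X]=\sum_{k\ge0}\beta_k\mathbb EX_k$.

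**Lemma 3.** *For every $j$,*

$$\big[\|x_j-\hat x_j\|^2\big]+\frac1{a_j}[\Sigma_j]\le C(\eta_jp_ja_j)^2\big[\|r_j\|^2\big].$$

*Proof.* For $t\ge0$, put

$$e^k(t)=(x^k-\hat x^{k+t})\mathbf 1\{s(k+t)\le k\}=\eta\sum_{l<k}r^l\,\mathbf 1\{j\in I_l\}\,\mathbf 1\{s(k+t)\le l\}.$$

Then $e^k(0)=x^k-\hat x^k$ and $\mathbb E\Sigma^k=\sum_{t\ge0}\mathbb E\|e^k(t)\|^2$.

Let $h=pa\ge1$ and $c_{l,k}=1+\#\{i:l<i<k,\ j\in I_i\}$. The positive integers $c_{l,k}$ are distinct for distinct $l<k$ with $j\in I_l$. Since $\sum_{c\ge1}(c+h)^{-2}\le1/h$, the Cauchy–Schwarz inequality gives

$$\|e^k(t)\|^2\le\frac{\eta^2}{h}\sum_{l<k}\|r^l\|^2\cdot\mathbf 1\{j\in I_l\}\cdot(c_{l,k}+h)^2\mathbf 1\{s(k+t)\le l+1\}.$$

The three factors are independent. They depend on $\mathcal F_l$, on $\omega_l$, and on $(\omega_i)_{i>l}$, respectively.

Put $n=k-l$. The variable $c_{l,k}-1$ is binomial with mean at most $pn=hn/a$, so $\mathbb E(c_{l,k}+h)^4\le Ch^4(1+n/a)^4$. By Cauchy–Schwarz, (8), and Lemma 1, the third factor has mean at most

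$$Ch^2(1+n/a)^2\sqrt{F(n+t-1)}\le Ch^2(1+n/a)^2e^{-(n+t)/(6a)} .$$

Multiply by $\beta_k\le e^{n/(12a)}\beta_l$ and sum over $l\ge0$ and $n\ge1$. This gives

$$\big[\|e(t)\|^2\big]\le C\eta^2pha\,e^{-t/(6a)}\big[\|r\|^2\big]=C(\eta pa)^2e^{-t/(6a)}\big[\|r\|^2\big].$$

Taking $t=0$ bounds the first term in the lemma, and summing over $t$ bounds the second. ∎

**Theorem 5 (Almost sure convergence).** *Let $T$ be nonexpansive with a fixed point, and let all $\eta_j\in(0,1)$. With probability one, $\hat x^k-x^k\to0$ and $x^k$ converges weakly to a fixed point. For every $x^*\in\operatorname{Fix}T$,*

$$\sum_{k\ge0}\mathbb E\|S\hat x^k\|^2\le C\max_j\frac{1+(\eta_jp_ja_j)^2}{1-\eta_j}\,\|x^0-x^*\|_\theta^2 . \tag{12}$$

*Proof.* By (11), $V_k(x^*)$ is a nonnegative supermartingale, and

$$\sum_k\sum_j(1-\eta_j)\mathbb E\|r_j^k\|^2\le\|x^0-x^*\|_\theta^2 .$$

Apply Lemma 3 with $\beta_k=1$. Since $S\hat x^k=(\hat x^k-x^k)-r^k$, we obtain (12). We also find that $\|r^k\|^2$, $\|\hat x^k-x^k\|^2$, and $\Sigma^k$ are almost surely summable. In particular,

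$$\|Sx^k\|\le\|r^k\|+\|\hat x^k-x^k\|\to0\quad\text{almost surely.}$$

The triangle inequality in $L^2$ of the measures $\pi_j^k$ gives

$$\Big|\sqrt{V_k(x^*)}-\|x^k-x^*\|_\theta\Big|\le\sqrt{\Sigma^k}.$$

Hence $\|x^k-x^*\|_\theta$ converges almost surely. By passing through a countable dense subset of $\operatorname{Fix}T$, this holds for all fixed points on a single event of probability one.

The argument ends as in [9, 21]. By the demiclosedness principle [6], $Sx^k\to0$ forces every weak cluster point to lie in $\operatorname{Fix}T$. Opial's lemma [6] states that a sequence converges weakly if its distance to each point of a nonempty set converges and all its weak cluster points lie in that set. Apply it in the equivalent Hilbert norm $\|\cdot\|_\theta$. ∎

**Remark 2.** With $\eta_j=1/(2p_ja_j)$, the right-hand side of (12) is at most $C\sum_ja_j\|x_j^0-x_j^*\|^2$. A slow link multiplies only the initial error of its own coordinate.

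### 3.2 Linear convergence

**Theorem 6 (Linear convergence).** *Let $\eta_j\in(0,1]$, $w_j>0$, and $0<\rho\theta_j<1$ for all $j$. Suppose that, for all $x$,*

$$\sum_jw_j\|(Tx)_j-x_j^*\|^2\le\sum_j(1-\rho\theta_j)w_j\|x_j-x_j^*\|^2. \tag{13}$$

*Then*

$$\mathbb E\sum_j(1-\rho\theta_j)w_j\|\hat x_j^k-x_j^*\|^2\le(1-\rho)^k\sum_j\theta_jw_j\|x_j^0-x_j^*\|^2. \tag{14}$$

*Proof.* Fix $j$. Let $X_k,Z_k,\bar Z_k,Y_k$ be the mean squared distances from $x_j^*$ of $\hat x_j^k$, $x_j^k$, $\bar x_j^{k+1}$, and $(T\hat x^k)_j$, respectively. Set all four equal to $Z_0$ for $k<0$. By (8), (9), and convexity,

$$X_k=\sum_{n\ge1}\mathbb P(N=n)\bar Z_{k-n},\qquad \bar Z_k\le(1-\eta)Z_k+\eta Y_k,\qquad Z_{k+1}\le(1-p\eta)Z_k+p\eta Y_k .$$

Let $N'$ be independent of $N$. It equals $0$ with probability $\eta$, and otherwise it is geometric on $\{1,2,\dots\}$ with mean $1/(p\eta)$. Iterating the last inequality and substituting in the other two gives

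$$X_k\le\sum_{n\ge1}\mathbb P(M=n)\,Y_{k-n},\qquad M=N+N' .$$

Put $\beta=1/(1-\rho)$. Since $1/(p\eta)=b+1/p$ and $1/p\le a$,

$$\mathbb E\beta^{N'}=\frac{1-\rho/p}{1-\rho/p-\rho b}\le\frac{1-\rho a}{1-\rho\theta}.$$

By Lemma 1, $\mathbb E\beta^M\le1/(1-\rho\theta)$. As $\beta-1\ge\rho$, we also have $\mathbb E\sum_{k=0}^{M-1}\beta^k\le\theta/(1-\rho\theta)$. Consequently,

$$(1-\rho\theta)\sum_{k=0}^K\beta^kX_k\le\sum_{k=0}^{K-1}\beta^kY_k+\theta Z_0 .$$

Multiply by $w_j$, sum over $j$, and bound the right-hand side by (13). The terms with $k<K$ cancel, and what remains is (14) at $k=K$. ∎

**Remark 3.** For a contraction with factor $c\in(0,1)$ and $\eta_j=1$, we may take $\rho=(1-c^2)/\max_ja_j$. With uniform sampling of one coordinate and no delay, this is the serial rate $(1-c^2)/m$.

### 3.3 Accelerated convergence

We now prove Theorem 2. Its step sizes satisfy

$$\eta_j\le\tfrac12,\qquad \eta_jp_ja_j\le\tfrac12,\qquad \bar a\le b_j\le\theta_j\le3\bar a. \tag{15}$$

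Let $q_j^k=\int x\,\pi_j^k(dx)$ be the first moment of $\pi_j^k$, and put $\zeta^k=S\hat z^k$. Applied to linear functions, Lemma 2 gives

$$\mathbb E[q^{k+1}-q^k\mid\mathcal F_k]=-\zeta^k. \tag{16}$$

Since $\zeta^k=(\hat z^k-z^k)-r^k$, Lemma 3 gives

$$\big[\|z-\hat z\|^2\big]+\big[\|\zeta\|^2\big]+\frac1{\bar a}[\Sigma]\le C\big[\|r\|^2\big]. \tag{17}$$

Write $\Theta=\operatorname{diag}(\theta_j)$ and $\delta^k=q^{k+1}-q^k$.

**Lemma 4.** *With the step sizes of Theorem 2, $[\|\delta\|^2]\le C\bar a\,[\|r\|^2]$.*

*Proof.* For negative indices, keep $q,z,\beta$ at their initial values and set $\zeta,r,\Sigma$ to zero. Let $n=\lceil\bar a\rceil$. By (16), the vectors $\delta^k+\zeta^k$ are martingale differences. Therefore

$$\sum_{k=l}^{l+n-1}\mathbb E\|\delta^k+\zeta^k\|^2=\mathbb E\Big\|q^{l+n}-q^l+\sum_{k=l}^{l+n-1}\zeta^k\Big\|^2 .$$

Cauchy–Schwarz gives $\|q^k-\Theta z^k\|^2\le3\bar a\Sigma^k$. Splitting $\mathbf 1\{j\in I_k\}$ into $p_j$ and a centered part gives

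$$\mathbb E\|z_j^{l+n}-z_j^l\|^2\le2\eta_j^2(p_j+np_j^2)\sum_{k=l}^{l+n-1}\mathbb E\|r_j^k\|^2\le\frac C{\bar a}\sum_{k=l}^{l+n-1}\mathbb E\|r_j^k\|^2 .$$

It follows that

$$\sum_{k=l}^{l+n-1}\mathbb E\|\delta^k+\zeta^k\|^2\le C\bar a\,\mathbb E\Big(\Sigma^l+\Sigma^{l+n}+\sum_{k=l}^{l+n-1}\big(\|r^k\|^2+\|\zeta^k\|^2\big)\Big).$$

Multiply by $\beta_l/n$ and sum over $l>-n$. Each $k\ge0$ belongs to $n$ windows, and the weights vary by a bounded factor within a window. The lemma now follows from (17). ∎

*Proof of Theorem 2.* Identity (11) dissipates the error in $y$, but it does not directly control the flows on the edges. We control them with an additional quadratic form.

**Step 1: the operator.** Subtract from $z$, $y$, and $g$ their values at one fixed point. Define

$$(Jz)_{uv}=z_{vu},\qquad (Ay)_{uv}=y_u,\qquad P_\pm=\tfrac12(I\pm J),\qquad B=P_-A .$$

Then $\|A\|^2\le d$, and $B^*B$ is half the graph Laplacian. The pseudoinverse of $B$ thus satisfies $\|B^\dagger\|^2=2/\lambda_2$, and $\|A\|\|B^\dagger\|\le\sqrt\chi$.

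At the input $\hat z=\hat z^k$, we have $\zeta=\hat z+J\hat z-2Ay$ and $g=\gamma A^*(J\hat z-Ay)$. These imply

$$P_+\hat z=Ay+\tfrac12\zeta,\qquad P_-\zeta=-2By,\qquad A^*\zeta=2B^*\hat z+\tfrac2\gamma g. \tag{18}$$

The minimizer is unique, so $y=g=0$ at every fixed point. Also, $y$ depends on $z$ only through $A^*Jz$. It follows that the fixed points form the subspace

$$\mathcal K=\{z:P_+z=0,\ B^*z=0\},\qquad\text{with}\qquad \mathcal K^\perp=\operatorname{ran}P_+\oplus\operatorname{ran}B .$$

By (18), $\zeta^k\in\mathcal K^\perp$.

**Step 2: the energy.** Let $W_k=\min_{z\in\mathcal K}V_k(z)$. Since $V_k(z)$ is a quadratic polynomial in $z$, identity (11) may be evaluated at the $\mathcal F_k$-measurable minimizer. With (6) and (15), this gives

$$\mathbb E[W_{k+1}\mid\mathcal F_k]\le W_k-D_k,\qquad D_k:=\tfrac4\gamma\langle g^k,y^k\rangle+\tfrac12\|r^k\|^2. \tag{19}$$

Let $c^k=\Theta^{-1}q^k$ be the vector of barycenters of the measures $\pi_j^k$. Then $V_k(z)=\|c^k-z\|_\theta^2+V_k(c^k)$. Taking $z=z^k$ shows that

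$$V_k(c^k)+\bar a\|c^k-z^k\|^2\le\Sigma^k. \tag{20}$$

Let $P$ be the projection onto $\mathcal K^\perp$ along $\Theta\mathcal K$. It is orthogonal for the inner product $\langle\cdot,\Theta^{-1}\cdot\rangle$, so $\|P\|^2\le3$. Put $w^k=Pq^k$ and

$$E_k=\langle w^k,\Theta^{-1}w^k\rangle=\langle w^k,c^k\rangle .$$

Then $W_k=E_k+V_k(c^k)$ and $\|w^k\|^2\le3\bar aE_k$. By (16) and Step 1, $\mathbb E[w^{k+1}-w^k\mid\mathcal F_k]=-\zeta^k$.

**Step 3: the cross term.** Define $Q_k=\langle B^\dagger w^k,A^*w^k\rangle$. Then

$$|Q_k|\le\sqrt\chi\,\|w^k\|^2\le3\bar a\sqrt\chi\,W_k. \tag{21}$$

Expanding this quadratic form, with superscripts $k$ omitted, gives

$$\mathbb E[Q_{k+1}-Q_k\mid\mathcal F_k]\le-\langle B^\dagger\zeta,A^*w\rangle-\langle B^\dagger w,A^*\zeta\rangle+3\sqrt\chi\,\mathbb E\big[\|\delta\|^2\mid\mathcal F_k\big].$$

By (18), $B^\dagger\zeta=-2B^\dagger By$. The first term on the right is therefore at most $2\sqrt d\,\|y\|\|w\|$.

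Since $w\in\mathcal K^\perp$, we have $BB^\dagger w=w-P_+w$. Hence (18) gives

$$\langle B^\dagger w,A^*\zeta\rangle=2E_k+2\langle w,\hat z-c\rangle-\langle w,2Ay+\zeta\rangle+\tfrac2\gamma\langle B^\dagger w,g\rangle .$$

By Young's inequality and $\|w\|^2\le3\bar aE_k$, the first two terms together are at most

$$-E_k+C\bar a\Big(d\|y\|^2+\frac{2\|g\|^2}{\lambda_2\gamma^2}+\|\hat z-c\|^2+\|\zeta\|^2\Big).$$

The penalty was chosen so that $d\gamma/\mu=2L/(\lambda_2\gamma)=\sqrt{\kappa\chi}$. By (4), the first two terms in the parentheses sum to at most $\sqrt{\kappa\chi}\,D_k$. Using (20), we arrive at

$$\begin{aligned}\mathbb EW_k\le{}&\mathbb E(Q_k-Q_{k+1})+C\bar a\sqrt{\kappa\chi}\,\mathbb ED_k+3\sqrt\chi\,\mathbb E\|\delta^k\|^2\\&+C\,\mathbb E\big(\Sigma^k+\bar a\|z^k-\hat z^k\|^2+\bar a\|\zeta^k\|^2\big).\end{aligned} \tag{22}$$

**Step 4: summation.** By (17) and Lemma 4, the terms after $\mathbb E(Q_k-Q_{k+1})$ in (22) have weighted sum at most $C\bar a\sqrt{\kappa\chi}\,[D]$.

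First take $\beta_k=1$. Then (19), (21), and (22) show that $\sum_k\mathbb EW_k<\infty$.

Now fix $K$ and take $\beta_k=e^{\rho\min\{k,K\}}$, where $0<\rho\le1/(12\bar a)$. These weights are bounded, so $[W]<\infty$. They also satisfy $\beta_k-\beta_{k-1}\le\rho\beta_k$. Summation by parts, with (19) and (21), gives

$$[D]\le W_0+\rho[W],\qquad \sum_k\beta_k\mathbb E(Q_k-Q_{k+1})\le3\bar a\sqrt\chi\,\big(W_0+\rho[W]\big).$$

Therefore $[W]\le C_1\bar a\sqrt{\kappa\chi}\,(W_0+\rho[W])$ for an absolute constant $C_1\ge6$. The choice $\rho=1/(2C_1\bar a\sqrt{\kappa\chi})$ yields $[W]\le W_0/\rho$.

Since $\mathbb EW_k$ is nonincreasing, $[W]\ge\mathbb EW_K\,(e^{\rho K}-1)/\rho$. Combining this with $\mathbb EW_K\le W_0$ gives

$$\mathbb EW_K\le2e^{-\rho K}W_0 .$$

Finally, the masses in (10) and the bounds (15) give

$$W_0\le3\bar a\operatorname{dist}^2(z^0,\mathcal K),\qquad W_K\ge\bar a\operatorname{dist}^2(z^K,\mathcal K),\qquad W_K\ge\operatorname{dist}^2(\hat z^K,\mathcal K).$$

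Together with (7), these prove both assertions. ∎

## 4 Lower bound

*Proof of Theorem 3(b).* Let the network have $n$ agents, and let $u,v$ attain the maximum that defines $\Delta$. For $y=(y_{(1)},y_{(2)},\dots)\in\ell^2$, set $y_{(0)}=1$ and

$$f_u(y)=\tfrac12\|y\|^2+\tfrac{\kappa-1}4\sum_{i\ge0\text{ even}}(y_{(i)}-y_{(i+1)})^2,\qquad f_v(y)=\tfrac12\|y\|^2+\tfrac{\kappa-1}4\sum_{i\ge1\text{ odd}}(y_{(i)}-y_{(i+1)})^2 .$$

Give every other agent the function $\|y\|^2/(2n)$. All local condition numbers are at most $\kappa$.

Put $\alpha=2+(n-2)/n<3$. The optimality conditions show that $y^*_{(i)}=e^{-\vartheta i}$, where $\vartheta>0$ solves $2\cosh\vartheta-2=2\alpha/(\kappa-1)$. In particular, $\vartheta^2\le12/\kappa$.

Let $R(l)$ be the first iteration at which a chain from $u$ through $v$ and back to $u$, started at iteration $l$ or later, is complete. The function $R$ is nondecreasing, and $\mathbb ER(l)=l+\Delta$. Set $R_0=0$ and $R_{i+1}=R(R_i)$. These are stopping times, and their increments are i.i.d. with mean $\Delta$.

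Let $M_k=\max\{i:R_i\le k\}$. By monotonicity, $R_{M_k+1}\le R(k)$. Wald's identity gives $\Delta(\mathbb EM_k+1)\le k+\Delta$, so

$$\mathbb EM_k\le k/\Delta .$$

Let $\mathcal Y_i$ be the span of the first $i$ basis vectors. The local operations of $u$ preserve $\mathcal Y_i$ for odd $i$. Those of $v$ preserve it for even $i$, and those of the other agents preserve every $\mathcal Y_i$.

We claim that no vector outside $\mathcal Y_{2i}$ exists before iteration $R_i$. This is trivial for $i=0$. Assume it for $i$. Agent $v$ can produce a vector outside $\mathcal Y_{2i+1}$ only after receiving one outside $\mathcal Y_{2i}$. This requires a chain from $u$ started no earlier than $R_i$. Agent $u$ can produce a vector outside $\mathcal Y_{2i+2}$ only after receiving one outside $\mathcal Y_{2i+1}$, which requires a subsequent chain from $v$. The two chains cannot be complete before $R_{i+1}$, and the claim follows.

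Thus $y^k\in\mathcal Y_{2M_k+2}$, and

$$\|y^k-y^*\|^2\ge\sum_{i>2M_k+2}e^{-2\vartheta i}=e^{-4\vartheta(M_k+1)}\|y^*\|^2 .$$

Jensen's inequality and $4\vartheta\le14/\sqrt\kappa$ complete the proof. ∎

## 5 Conclusion

With independent random delays and one stamped buffer per coordinate, asynchronous coordinate updates converge over the whole serial range of step sizes. The delays affect the bounds only through the mean refresh times. For smooth strongly convex consensus problems with exact proximal steps, the resulting ADMM has the accelerated rate on every graph when suitably tuned. On trees, or with relaying, it attains the optimal exponent of span-based methods up to an absolute factor.

The analysis does not cover transit times that are correlated across iterations, such as those caused by queueing. Whether the optimal exponent can be reached on every network with only one vector per message is also left open.
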